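\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dt}{\Delta t}
\newcommand{\ds}{\Delta s}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bv}{\bm{v}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bI}{\bm{I}}
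\newcommand{\bL}{\bm{L}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\brh}{\bm{\rho}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cay}{cay}
\DeclareMathOperator{\sinc}{sinc}

\title{Cayley Splitting Computes Equilibrium Correlation Functions of Langevin Stochastic Partial Differential Equations to Almost Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the Cayley splitting, combined with finite differences, computes equilibrium time correlation functions of the semilinear second-order Langevin SPDE on the circle with error $O(\dt^2|\log\dt|+\ds^2|\log\ds|)$. The noise is white in space and time, the friction may vanish, and no relation between the step sizes is required. The result holds on bounded time intervals, for spatial averages of smooth local observables of polynomial growth, and for smooth potentials that grow quadratically and have bounded derivatives of order two and higher. Convexity is not needed. The order can fall to $2/3$ if either the spatial average or the equilibrium initial law is dropped. The main tool is an integration by parts under the Gibbs measure, which turns the large phase errors of the high modes into a Poisson bracket of two regular adjoint fields.
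\end{abstract}

\section{Introduction}

This paper is about the accuracy of numerical methods for
\begin{equation}\label{eq:spde}
\begin{aligned}
\partial_t u(t,s)&=p(t,s)\;,\\
\partial_t p(t,s)&=\partial_s^2u(t,s)-\nabla V(u(t,s))-\gamma p(t,s)+\sqrt{2\gamma}\,\partial_tW(t,s)\;,
\end{aligned}
\end{equation}
in the following setting.
\begin{itemize}
\item The variable $s$ runs over the circle $\T=\R/\Z$, and $u$ and $p$ take values in $\R^d$.
\item The potential $V:\R^d\to\R$ is confining but possibly not convex.
\item The forcing $\partial_tW$ is a space-time white noise, and $\gamma\ge0$. For $\gamma=0$, \eqref{eq:spde} is a Hamiltonian PDE.
\end{itemize}
The temperature and the length of the circle have been scaled to one. We start \eqref{eq:spde} from its Gibbs measure. Thus $p(0,\cdot)$ is a spatial white noise, and $u(0,\cdot)$ is independent of it, with density proportional to $\exp(-\int_\T V(u)\,ds)$ with respect to the loop measure $\Lambda$. Here $\Lambda$ is the distribution of $x+B$, where $x$ has Lebesgue measure on $\R^d$ and $B$ is a standard Brownian bridge from $0$ to $0$. The quantities to be computed are the equilibrium correlation functions
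\begin{equation}\label{eq:corr}
\cC=\E\prod_{i=1}^{\ell}\int_\T f_i(u(t_i,s))\,ds\;,\qquad t_1,\dots,t_\ell\in[0,T]\;.
\end{equation}
They are the main output of ring-polymer molecular dynamics \cite{CrMa}. Since they depend on the dynamics, they cannot be obtained from preconditioned samplers such as those of \cite{BPSS,YeZh}.

The difficulty is that all frequencies are excited. Bou-Rabee \cite{BR} introduced the Cayley splitting for \eqref{eq:spde}, and showed that it avoids the linear resonances of splittings that use the exact linear flow. The method and its variants have since been developed for path integral molecular dynamics \cite{KBM,KRBM,RSBM}. Its stability comes from slowing down the fast modes, and this has a price. Over a unit time, a mode of frequency $\omega\ll 1/\dt$ acquires a phase error of order $\dt^2\omega^3$, so all modes beyond $\omega\approx\dt^{-2/3}$ are out of phase. Accordingly, the weak error bound in \cite{BR} has the form $\dt^2\ds^{-5}$, and it covers linear equations only. The mesh-independent bounds of \cite{KRBM,RSBM} concern harmonic potentials, and they address sampling rather than the accuracy of the dynamics.

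The general theory for stochastic wave equations also gives low orders when the noise is white. Crank--Nicolson time stepping has strong order $1/3$ and weak order $2/3$ \cite{KLL,KLP}. Exponential integrators have weak order $1$ \cite{Wa,CJL}, and so do spectral Galerkin approximations in space \cite{JJW}. All of these rates hold up to an arbitrarily small loss. See \cite{LBG} for the approximation of invariant distributions. These results allow general smooth test functions and initial data out of equilibrium. To our knowledge, no weak order above one has been proved for the dynamics of a semilinear wave equation driven by space-time white noise.

We show that the phase errors cancel in \eqref{eq:corr}, in the presence of a nonlinear force. Up to a logarithm, the method has its classical order two in both time and space.

\section{Main Results}\label{sec:main}

Let $n\ge2$ and $\ds=1/n$. Bold letters denote functions on the grid $\Z/n\Z$ and operators acting on them. Functions on $\R^d$ are applied pointwise. Put $\ip{\bX}{\bY}=\ds\sum_jX_j\cdot Y_j$ and $(\bL\bu)_j=\ds^{-2}(u_{j+1}-2u_j+u_{j-1})$. The semidiscrete equations are
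\begin{equation}\label{eq:semi}
d\bu=\bp\,dt\;,\qquad d\bp=(\bL\bu-\nabla V(\bu)-\gamma\bp)\,dt+\sqrt{2\gamma/\ds}\;d\bm W\;,
\end{equation}
where $\bm W$ is a standard Brownian motion in $\R^{dn}$. They preserve the probability measure $\mu_n$ with density proportional to $e^{-H}$, where
\[
H(\bu,\bp)=\tfrac12\ip{\bp}{\bp}-\tfrac12\ip{\bu}{\bL\bu}+\ip{V(\bu)}{1}\;.
\]

The integrators are built from three maps. The kick $\mathrm B_t$ replaces $\bp$ by $\bp-t\nabla V(\bu)$. The Ornstein--Uhlenbeck step $\mathrm O_t$ replaces $\bp$ by $e^{-\gamma t}\bp+\sqrt{(1-e^{-2\gamma t})/\ds}\;\bm\xi$, with a new standard normal vector $\bm\xi$. The Cayley step is
\[
\mathrm C=\cay(\dt\bm A)=\big(\bI-\tfrac{\dt}2\bm A\big)^{-1}\big(\bI+\tfrac{\dt}2\bm A\big)\;,\qquad \bm A=\begin{bmatrix}\bm 0&\bI\\ \bL&\bm 0\end{bmatrix}.
\]
On a mode with $-\bL=\omega^2>0$, it rotates $(\omega u,p)$ through the angle
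\begin{equation}\label{eq:theta}
\theta=2\arctan(\dt\,\omega/2)\in[0,\pi)\;.
\end{equation}
Let $\mathrm C^{1/2}$ be the rotation through $\theta/2$. For $\omega=0$ these two maps are free flights of duration $\dt$ and $\dt/2$. We treat both the original splitting of \cite{BR} and the BCOCB variant of \cite{KRBM}:
\begin{gather}
\mathrm O_{\dt/2}\circ\mathrm B_{\dt/2}\circ\mathrm C\circ\mathrm B_{\dt/2}\circ\mathrm O_{\dt/2}\;,\label{eq:obcbo}\\
\mathrm B_{\dt/2}\circ\mathrm C^{1/2}\circ\mathrm O_{\dt}\circ\mathrm C^{1/2}\circ\mathrm B_{\dt/2}\;.\label{eq:bcocb}
\end{gather}
They coincide when $\gamma=0$.

For a path of grid functions, set
\[
\Phi(\bu)=\prod_{i=1}^\ell A_i(\bu(t_i))\;,\qquad A_i(\bX)=\ip{f_i(\bX)}{1}\;.
\]
Let $\cC_n$ be the expectation of $\Phi$ for \eqref{eq:semi}, and let $\cC_{n,\dt}$ be its expectation for either splitting. In both cases the initial law is $\mu_n$. For the splittings, the times $t_i$ are multiples of $\dt$.

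\begin{assumption}\label{ass}
The potential $V$ is smooth, each of its derivatives of order at least two is bounded, and $V(x)\ge c_0|x|^2-C_0$ for some $c_0,C_0>0$. The functions $f_i:\R^d\to\R$ are smooth, and they and all their derivatives grow at most polynomially.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\gamma\ge0$ and $T>0$. There is a constant $C$, depending only on $V$, $\gamma$, $T$ and $f_1,\dots,f_\ell$, such that for all $n\ge2$, all $\dt\in(0,1/2]$ and all $t_1,\dots,t_\ell\in[0,T]$,
\begin{align}
|\cC_{n,\dt}-\cC_n|&\le C\,\dt^2\,|\log\dt|\qquad\text{if the $t_i$ are multiples of $\dt$}\;,\label{eq:time}\\
|\cC_n-\cC|&\le C\,\ds^2\,|\log\ds|\;.\label{eq:space}
\end{align}
\end{theorem}

The times may repeat, so the theorem covers all joint moments of the spatial averages. The next result shows that the exponent in \eqref{eq:time} is optimal, and that spatial averaging and equilibrium are both needed.

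\begin{prop}\label{prop:sharp}
Let $d=1$, $V(x)=x^2/2$, $\gamma=0$ and $\dt=1/m$ with $m\in\mathbb N$. Consider the error of the Cayley splitting in the limit $n\to\infty$. There is $c>0$ such that the following hold for large $m$.
\begin{enumerate}
\item[(a)] With Gibbs initial data, the error in $\E\big[\int u(0,s)\,ds\int u(1,s)\,ds\big]$ is at least $c\,\dt^2$.
\item[(b)] With Gibbs initial data, the error in $\E[u(0,0)\,u(1,0)]$ is at least $c\,\dt^{2/3}$.
\item[(c)] With zero initial position and white noise initial momentum, the error in $\E\int u(1,s)^2ds$ is at least $c\,\dt^{2/3}$.
\end{enumerate}
\end{prop}

The proof of Theorem~\ref{thm:main} has three parts.
\begin{description}
\item[1. Dispersion:] We introduce a continuous-time dynamics that has the wrong frequencies of the numerical method but preserves the Gibbs measure exactly. Its correlation functions are close to the true ones; see Proposition~\ref{prop:disp}. The reason is the classical Kubo--Martin--Schwinger (KMS) identity \cite{GaVe}, which gains two powers of the frequency.
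\item[2. Time quadrature:] The splitting is, up to small errors, the trapezoidal rule for the Duhamel formula of this dynamics. The force has only one time derivative that is controlled uniformly in the mesh. Stationarity lets us put the second derivative on the adjoint field; see Lemma~\ref{lem:quad}.
\item[3. Space quadrature:] With another choice of frequencies, the restriction of a fine-grid solution solves the coarse equations with a locally averaged force. Averaging over the shifts of the coarse grid removes the first-order error; see Lemma~\ref{lem:space}.
\end{description}
Several ingredients are borrowed. Equations with modified frequencies are used in the backward error analysis of \cite{DeFa}, and integration by parts is a standard device in weak error analysis \cite{De}. We also use Gaussian interpolation \cite[\S1.3]{Ta} and the randomly shifted quadrature rules of \cite{CrPa}.

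\paragraph{Organization of Paper} Theorem~\ref{thm:main} and Proposition~\ref{prop:sharp} are proved in \S\ref{sec:proof}. In \S\ref{sec:appl} we restate the theorem for ring polymers and extend \eqref{eq:time} to diffusion bridges. The last section lists what remains open.

\section{Equilibrium Accuracy of Cayley Splitting}\label{sec:proof}

\subsection{Preliminaries}

\paragraph{Notation}
Let $\|\cdot\|$ be the norm of $\ip{\cdot}{\cdot}$. Gradients of functions of $(\bu,\bp)$ are taken with respect to this inner product. For $-n/2<k\le n/2$ put
\[
\hat X_k=\ds\sum_jX_je^{-2\pi\mathrm ikj/n}\;,\qquad[k]=1+|k|\;,\qquad\|\bX\|_{H^1}^2=\sum_k[k]^2|\hat X_k|^2\;.
\]
Then $\|\bX\|_\infty\le C\|\bX\|_{H^1}$. A \emph{multiplier} is an operator that is diagonal in this basis, with a real symbol that is even in $k$ modulo $n$. The symbol of $-\bL$ is $\omega_k^2$, where
\[
\omega_k=2n|\sin(\pi k/n)|\;,\qquad4|k|\le\omega_k\le2\pi|k|\;.
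\]

Constants never depend on grid sizes, step sizes, mode numbers or times in $[0,T]$. For a random variable $X$, we write $X=\cO(\varepsilon)$ if $(\E|X|^q)^{1/q}\le C_q\varepsilon$ for every finite $q$. By the inequalities of H\"older and Minkowski, such bounds may be multiplied, integrated, and summed in $\ell^1$ or $\ell^2$. All logarithms come from the estimate
\begin{equation}\label{eq:log}
\sum_{k\in\Z}\min\big(h^2[k]^{-1},[k]^{-2}\big)\le Ch^2|\log h|\;,\qquad0<h\le\tfrac12\;.
\end{equation}

\paragraph{Fields of Brownian type}
We say that a random grid function $\bX$ is \emph{of Brownian type} if
\[
\ip{\bX}{1}=\cO(1)\qquad\text{and}\qquad\sum_ja_j(X_{j+1}-X_j)=\cO(1)\;,
\]
componentwise, and uniformly over deterministic complex numbers $|a_j|\le1$. The choice $a_j=e^{-2\pi\mathrm ikj/n}$ shows that in this case $\hat X_k=\cO(1/[k])$.

Let $\Lambda_n$ be the image of $\Lambda$ under restriction to the grid. It is invariant under rotations of the grid. Under $\mu_n$, the position has density $Z_n^{-1}e^{-\ip{V(\bu)}{1}}$ with respect to $\Lambda_n$. Since $V$ lies between two quadratics, $Z_n$ is bounded above and below uniformly in $n$. Hence the following lemma applies to $\mu_n$.

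\begin{lemma}\label{lem:brown}
Let $\bu$ have a density at most $C\exp(-c\min_j|u_j|^2)$ with respect to $\Lambda_n$. Let $\varphi:\R^d\to\R$ be smooth, with all derivatives of polynomial growth. Let $\bY$ be a random scalar grid function, possibly dependent on all the other variables, with $\|\bY\|_{H^1}=\cO(1)$.
\begin{enumerate}
\item[(i)] We have $\|\bu\|_\infty=\cO(1)$, and $\varphi(\bu)\bY$ is of Brownian type.
\item[(ii)] Let $\bp\sim\mathcal N(0,\bI/\ds)$ be independent of $\bu$, and let $\bR$ be a multiplier of norm at most one. Then the Fourier coefficients of the pointwise product $\varphi(\bu)\bY\,\bR\bp$ are $\cO(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u_j=x+B_j$, where $B_0,\dots,B_n$ is the Brownian bridge on the grid. Since $\max_j|B_j|$ has Gaussian tails,
\[
\E\exp\big(-2c\min_j|x+B_j|^2\big)\le Ce^{-c'|x|^2}\;.
\]
By the Cauchy--Schwarz inequality, a functional of $\bu$ is therefore $\cO(1)$ whenever its moments for fixed $x$, under the law of the bridge, grow at most polynomially in $x$. This proves $\|\bu\|_\infty=\cO(1)$.

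The bridge satisfies $B_{j+1}-B_j=\xi_j-B_j/(n-j)$, where $\xi_j$ is a centered Gaussian vector with covariance at most $\ds\,I$, independent of $B_0,\dots,B_j$. By Taylor's formula,
\[
\sum_ja_j\big(\varphi(u_{j+1})-\varphi(u_j)\big)=\sum_ja_j\nabla\varphi(u_j)\cdot\xi_j-\sum_ja_j\frac{\nabla\varphi(u_j)\cdot B_j}{n-j}+\mathrm{Rem}\;.
\]
The first sum is a martingale, and Burkholder's inequality bounds its moments. In the second sum, $B_j=\cO(\sqrt{(n-j)/n})$ and $\sum_j(n(n-j))^{-1/2}\le2$. The remainder is at most $\sum_j|B_{j+1}-B_j|^2=\cO(1)$ times a polynomial in $\|\bu\|_\infty$. This proves (i) for $\bY=1$.

For general $\bY$, the increment of the product is
\[
Y_j\big(\varphi(u_{j+1})-\varphi(u_j)\big)+\varphi(u_{j+1})(Y_{j+1}-Y_j)\;.
\]
The second term is controlled by $\sum_j|Y_{j+1}-Y_j|\le2\pi\|\bY\|_{H^1}$. In the first term we expand $\bY$ in Fourier modes. This gives $\sum_l\hat Y_lS_l$, where $S_l=\cO(1)$ by the case already treated, with $a_je^{2\pi\mathrm ilj/n}$ in place of $a_j$. Finally,
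\begin{equation}\label{eq:cs}
\Big|\sum_l\hat Y_lS_l\Big|\le\|\bY\|_{H^1}\Big(\sum_l[l]^{-2}|S_l|^2\Big)^{1/2}=\cO(1)\;.
\end{equation}

For (ii), condition on $\bu$. Each Fourier coefficient of $\varphi(\bu)\bR\bp$ is then Gaussian, with variance at most $C\|\varphi(\bu)\|^2$. The factor $\bY$ is handled by \eqref{eq:cs} again.
\end{proof}

\paragraph{Volterra equations and adjoint fields}
Each dynamics below can be written in the form
\begin{equation}\label{eq:volt}
\bu(t)=\bz(t)-\int_{[0,t)}\bK(t-t')\nabla V(\bu(t'))\,\lambda(dt')\;.
\end{equation}
Here $\bz$ is the solution for $V=0$, $\lambda$ is Lebesgue measure on $[0,T]$ or a quadrature rule of bounded mass, and $\bK(t)$ is a multiplier with
\begin{equation}\label{eq:Kbound}
|K_k(t)|\le C/[k]\;.
\end{equation}
Thus $\|\bK(t)\bX\|_{H^1}\le C\|\bX\|$. Gronwall's lemma, which holds for every finite measure $\lambda$, gives
\begin{equation}\label{eq:sup}
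\|\bu(t)\|_\infty\le\|\bz(t)\|_\infty+C+C\int\|\bz\|\,d\lambda\;.
\end{equation}

Given a path $\bv$, put $\bb_i=\nabla f_i(\bv(t_i))\prod_{i'\ne i}A_{i'}(\bv(t_{i'}))$. Define the \emph{adjoint field} $\bze$ and the measure $\bet$ by the backward Volterra equation
\begin{equation}\label{eq:adj}
\bze(t)=\int_{(t,T]}\bK(t'-t)\,\bet(dt')\;,\qquad\bet(dt)=\sum_i\bb_i\,\delta_{t_i}(dt)-\nabla^2V(\bv(t))\bze(t)\,\lambda(dt)\;.
\end{equation}
The next lemma says that $\bet$ represents the derivative of $\Phi$, and that it is of Brownian type in equilibrium.

\begin{lemma}\label{lem:adj}
Assume \eqref{eq:Kbound}, and let $\bv$ be a random path with $\|\bv(t)\|_\infty=\cO(1)$.
\begin{enumerate}
\item[(i)] We have $\|\bze(t)\|_{H^1}=\cO(1)$. If each $\bv(t)$ has the position law of $\mu_n$, then $\bb_i$ and $\nabla^2V(\bv(t))\bze(t)$ are of Brownian type. In that case $\int|\hat\eta_k|(dt)=\cO([k]^{-1})$ and $\hat\zeta_k(t)=\cO([k]^{-2})$.
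\item[(ii)] Let $\by$ be a random path with $\|\by(t)\|_\infty=\cO(1)$ and
\begin{equation}\label{eq:defect}
\by(t)-\bv(t)=\brh(t)-\int_{[0,t)}\bK(t-t')\big(\nabla V(\by(t'))-\nabla V(\bv(t'))\big)\lambda(dt')\;,
\end{equation}
where $\|\brh(t)\|=\cO(\varepsilon)$. Then $\|\by(t)-\bv(t)\|=\cO(\varepsilon)$ and
\[
\Phi(\by)-\Phi(\bv)=\int\ip{\bet(dt)}{\brh(t)}+\cO(\varepsilon^2)\;.
\]
\item[(iii)] If $\bv$ solves \eqref{eq:volt}, then the derivative of $\Phi(\bv)$ with respect to $\bz$ in the direction $\brh$ is $\int\ip{\bet(dt)}{\brh(t)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gronwall's lemma gives $\|\bze(t)\|_{H^1}\le C\sum_i\|\bb_i\|$. The rest of (i) follows from Lemma~\ref{lem:brown}(i), applied entry by entry, and from \eqref{eq:Kbound}.

For (ii), put $\be=\by-\bv$. The bound on $\|\be\|$ is again Gronwall's lemma. Write $\nabla V(\by)-\nabla V(\bv)=\nabla^2V(\bv)\be+\bm Q$, where $|Q_j|\le C|e_j|^2$. Pair \eqref{eq:defect} with $\bet$ and use the first equation in \eqref{eq:adj}:
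\[
\int\ip{\bet}{\be}=\int\ip{\bet}{\brh}-\int\ip{\bze}{\nabla^2V(\bv)\be+\bm Q}\,d\lambda\;.
\]
By the second equation in \eqref{eq:adj}, this is the same as
\[
\sum_i\ip{\bb_i}{\be(t_i)}=\int\ip{\bet}{\brh}-\int\ip{\bze}{\bm Q}\,d\lambda\;.
\]
The last term is $\cO(\varepsilon^2)$, because $|\ip{\bze}{\bm Q}|\le C\|\bze\|_\infty\|\be\|^2$. By Taylor's formula, the left side is $\Phi(\by)-\Phi(\bv)+\cO(\varepsilon^2)$. The same computation for the linearized equation, where $\bm Q=0$, proves (iii).
\end{proof}

\subsection{Changing the Dispersion Relation}

Let $\bR$ be a multiplier with symbol $0\le r_k\le1$, and consider the \emph{modified dynamics}
\begin{equation}\label{eq:mod}
d\bv=\bR\bp\,dt\;,\qquad d\bp=\bR(\bL\bv-\nabla V(\bv))\,dt-\gamma\bp\,dt+\sqrt{2\gamma/\ds}\;d\bm W\;.
\end{equation}
Its generator is the sum of an Ornstein--Uhlenbeck operator in $\bp$, which is symmetric in $L^2(\mu_n)$, and the operator
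\[
\cA_{\bR}G=\ip{\bR\nabla_pH}{\nabla_uG}-\ip{\bR\nabla_uH}{\nabla_pG}\;.
\]
Let $F$ and $G$ be smooth with derivatives of polynomial growth. Integrating by parts, and noting that the mixed second derivatives of $G$ cancel, we obtain the KMS identity
\begin{equation}\label{eq:kms}
\int F\,\cA_{\bR}G\,d\mu_n=\int\big(\ip{\nabla_pF}{\bR\nabla_uG}-\ip{\nabla_uF}{\bR\nabla_pG}\big)\,d\mu_n\;.
\end{equation}
It holds for every multiplier $\bR$. It shows that $\cA_{\bR}$ is antisymmetric. Hence \eqref{eq:mod} preserves $\mu_n$, and its stationary solution is reversible up to the flip $\bp\mapsto-\bp$. We write $\cC_n(\bR)$ for the expectation of $\Phi(\bv)$ along this solution, so that $\cC_n(\bI)=\cC_n$.

The frequencies of \eqref{eq:mod} are $\nu_k=r_k\omega_k$. Let $\sfc_k$ and $\sfs_k$ solve $y''+\gamma y'+\nu_k^2y=0$ with $(y,y')(0)=(1,0)$ and $(0,1)$, respectively. Since $(y')^2+\nu_k^2y^2$ does not increase, we have $|\sfc_k|\le1$, $|\sfs_k'|\le1$ and $|\sfs_k(t)|\le\min(t,1/\nu_k)$. The position $\bv$ solves \eqref{eq:volt} with Lebesgue measure $\lambda$ and with
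\begin{equation}\label{eq:modlin}
K_k=r_k^2\,\sfs_k\;,\qquad\hat z_k(t)=\sfc_k(t)\hat v_k(0)+r_k\sfs_k(t)\hat p_k(0)+\text{noise}\;.
\end{equation}
On $[0,T]$ it follows that
\begin{equation}\label{eq:Kder}
|K_k|\le r_k|\sfs_k|\le C/[k]\;,\qquad|K_k'|\le1\;,\qquad|K_k''|\le C[k]\;.
\end{equation}

The following estimate is the source of the cancellation.

\begin{prop}\label{prop:disp}
For every $n\ge2$ and every multiplier with $0\le r_k\le1$,
\[
|\cC_n(\bR)-\cC_n|\le C\sum_k\frac{1-r_k}{[k]^3}\;.
\]
\end{prop}

\begin{proof}
Order the times so that $t_1\le\dots\le t_\ell$. For $\xi\in[0,1]$, run \eqref{eq:mod} in equilibrium with $\bR_\xi=\bI+\xi(\bR-\bI)$. Let $\Phi_t^+$ be the conditional expectation of $\prod_{t_i>t}A_i(\bv(t_i))$ given the state at time $t$. Define $\Phi_t^-$ in the same way from the factors with $t_i\le t$. The drift has bounded derivatives of all positive orders. So for fixed $n$ the semigroup preserves smooth functions with derivatives of polynomial growth, and $\Phi_t^\pm$ are such functions. All the semigroups preserve $\mu_n$. Duhamel's formula and \eqref{eq:kms} therefore give
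\begin{align*}
\frac{d}{d\xi}\cC_n(\bR_\xi)&=\int_{t_1}^{t_\ell}\!\!\int\Phi^-_t\,\cA_{\bR-\bI}\Phi^+_t\,d\mu_n\,dt\\
&=\int_{t_1}^{t_\ell}\!\!\int\big(\ip{\nabla_p\Phi_t^-}{(\bR-\bI)\nabla_u\Phi_t^+}-\ip{\nabla_u\Phi_t^-}{(\bR-\bI)\nabla_p\Phi_t^+}\big)\,d\mu_n\,dt\;.
\end{align*}
By Parseval's identity, it suffices to show that under $\mu_n$
\begin{equation}\label{eq:grad}
(\nabla_u\Phi_t^\pm)^{\wedge}_k=\cO([k]^{-1})\;,\qquad(\nabla_p\Phi_t^\pm)^{\wedge}_k=\cO([k]^{-2})\;.
\end{equation}

By reversibility we need only consider $\Phi^+_t$, and we may shift $t$ to $0$. Let $\bet$ be the measure \eqref{eq:adj} for the product that defines $\Phi_t^+$. By Lemma~\ref{lem:adj}(iii) and \eqref{eq:modlin} for $\bR_\xi$, the two coefficients in \eqref{eq:grad} are the conditional expectations, given the initial state, of
\[
\int\sfc_k(t')\,\hat\eta_k(dt')\qquad\text{and}\qquad\int r_k\sfs_k(t')\,\hat\eta_k(dt')\;.
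\]
Now \eqref{eq:grad} follows from Lemma~\ref{lem:adj}(i), \eqref{eq:Kder} and Jensen's inequality.
\end{proof}

A direct estimate of $\cA_{\bR-\bI}\Phi^+_t$ gives only $\sum_k(1-r_k)/[k]$, because $\hat p_k$ is of order one. Identity \eqref{eq:kms} replaces $\hat p_k$ by a coefficient of $\nabla_p\Phi_t^-$, which is smaller by the factor $[k]^{-2}$.

\subsection{Time Discretization Error}\label{sec:time}

In this part we take
\[
r_k=\frac{\theta_k}{\dt\,\omega_k}\;,\qquad r_0=1\;,
\]
where $\theta_k$ is the angle \eqref{eq:theta}. Then $\nu_k\dt=\theta_k$ and $0\le1-r_k\le\min(1,\dt^2\omega_k^2/12)$. Proposition~\ref{prop:disp} and \eqref{eq:log} give
\begin{equation}\label{eq:time1}
|\cC_n(\bR)-\cC_n|\le C\dt^2|\log\dt|\;.
\end{equation}
It remains to compare the splittings with \eqref{eq:mod}.

\paragraph{Linear part}
Drop the force and the noise, and let $\sfM$ be the $2\times2$ matrix by which one step then acts on $(\hat u_k,\hat p_k)$. Put
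\[
\sfc_k^{\dt}(m\dt)=(\sfM^m)_{11}\;,\qquad K_k^{\dt}(m\dt)=(\sfM^m)_{12}\;,\qquad\varepsilon=\gamma\dt/2\;.
\]
Collecting the kicks shows that the numerical positions solve \eqref{eq:volt} at the multiples of $\dt$, with kernel $\bK^{\dt}$ and measure
\[
\lambda^{\dt}=\sum_{0\le m\dt\le T}\dt\,w_m\,\delta_{m\dt}\;.
\]
For \eqref{eq:obcbo} the weights are $w_0=e^\varepsilon/2$ and $w_m=\cosh\varepsilon$ for $m\ge1$. For \eqref{eq:bcocb} they are $w_0=1/2$ and $w_m=1$ for $m\ge1$.

\begin{lemma}\label{lem:lin}
At the multiples of $\dt$ in $[0,T]$,
\begin{gather}
\omega_k^{-2}\,|\sfc_k^{\dt}-\sfc_k|\le C\min\big(\dt^2[k]^{-1},[k]^{-2}\big)\;,\label{eq:dc}\\
|K_k^{\dt}|\le C/[k]\;,\qquad|K_k^{\dt}-K_k|\le C\min\big(\dt^2[k],[k]^{-1}\big)\;.\label{eq:dK}
\end{gather}
For $k=0$, the left side of \eqref{eq:dc} is understood as the limit $\omega\to0$.
\end{lemma}

\begin{proof}
We treat $\omega>0$ as a continuous parameter and write $1+\omega$ in place of $[k]$. The case $\omega=0$ follows by continuity. In the coordinates $(\omega u,p)$, the matrix $\sfM$ is a contraction. Hence $|\sfc^{\dt}|\le1$ and $|K^{\dt}|\le1/\omega$.

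For both schemes, $e^\varepsilon\sfM$ has determinant one and trace $2x$, where $x=\cosh\varepsilon\cos\theta$. Its first row is
\begin{align*}
&\big(e^\varepsilon\cos\theta,\ \omega^{-1}\sin\theta\big)&&\text{for \eqref{eq:obcbo}}\;,\\
&\big(x+\sinh\varepsilon,\ \omega^{-1}\cosh\varepsilon\sin\theta\big)&&\text{for \eqref{eq:bcocb}}\;.
\end{align*}
Let $U_m=U_m(x)$ be the Chebyshev polynomials of the second kind. Then $e^{m\varepsilon}K^{\dt}(m\dt)=U_{m-1}e^\varepsilon\sfM_{12}$. Together with $|x|\le\cosh\varepsilon$, this gives
\begin{equation}\label{eq:cheb}
|U_{m-1}|\le C\min(m,1/\sin\theta)\;,\qquad m\dt\le T\;.
\end{equation}
In particular $|K^{\dt}|\le C$, which completes the first bound in \eqref{eq:dK}.

For the modified dynamics, put $\alpha^2=\theta^2-\varepsilon^2$ and $\sinc\alpha=\alpha^{-1}\sin\alpha$. The corresponding half trace is $\tilde x=\cos\alpha$, and
\[
e^\varepsilon\sfc(\dt)=\cos\alpha+\varepsilon\sinc\alpha\;,\qquad e^\varepsilon K(\dt)=\dt\,r^2\sinc\alpha\;.
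\]
Let $(y_m,\tilde y_m)$ be $e^{m\varepsilon}$ times the value at $m\dt$ of either $(\sfc^{\dt},\sfc)$ or $(K^{\dt},K)$. Then $y_{m+1}=2xy_m-y_{m-1}$, the sequence $\tilde y_m$ obeys the same recurrence with $\tilde x$, and $y_0=\tilde y_0$. Therefore
\begin{equation}\label{eq:rec}
y_m-\tilde y_m=U_{m-1}(y_1-\tilde y_1)+2(x-\tilde x)\sum_{j=1}^{m-1}U_{m-1-j}\,\tilde y_j\;.
\end{equation}
The difference $x-\tilde x$ is an entire function of $(\varepsilon^2,\theta^2)$ that vanishes when $\varepsilon=0$ and when $\theta=0$. Hence $|x-\tilde x|\le C\varepsilon^2\theta^2$.

For the pair $(\sfc^{\dt},\sfc)$, the difference $y_1-\tilde y_1$ is entire in $(\varepsilon,\theta^2)$ and vanishes in the same two cases. Hence $|y_1-\tilde y_1|\le C\varepsilon\theta^2$. By \eqref{eq:cheb} and \eqref{eq:rec},
\[
|y_m-\tilde y_m|\le C\dt\,\theta^2\min(m,1/\sin\theta)\le C\min(\dt^2\omega^2,\dt^2\omega)\;.
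\]
Here we used $\theta\le\dt\,\omega$ and $\theta^2/\sin\theta\le C\tan(\theta/2)=C\dt\,\omega/2$. Since also $|y_m-\tilde y_m|\le C$, we obtain \eqref{eq:dc}.

For the pair $(K^{\dt},K)$ we may assume that $\dt\,\omega\le1$, since otherwise the bounds on the two kernels suffice. Then $y_1$ and $\tilde y_1$ both equal $\dt+O(\dt^3(1+\omega)^2)$. Moreover $|U_{j-1}|\le C/(\dt(1+\omega))$ and $|\tilde y_j|\le C/(1+\omega)$. So \eqref{eq:rec} gives $|y_m-\tilde y_m|\le C\dt^2(1+\omega)$.
\end{proof}

\paragraph{Replacing the Gaussian field}
Under $\Lambda_n$, the mean $\hat u_0$ has Lebesgue measure, and the other modes are independent Gaussians with variances $\omega_k^{-2}$. Replace Lebesgue measure by $\mathcal N(0,I/c_0)$, and keep the momentum as in $\mu_n$. We call the resulting Gaussian law the \emph{reference law}. With respect to it, $\mu_n$ has the density
\[
\varrho(\bu)=\mathrm{const}\cdot\exp\big(-\ip{V(\bu)}{1}+\tfrac{c_0}2|\hat u_0|^2\big)\;,
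\]
which is bounded uniformly in $n$.

Start the splitting and the modified dynamics from the reference law, with $V=0$. Call the positions $\bz^{\dt}$ and $\bz$, respectively. At each time both are Brownian loops with a Gaussian mean of bounded variance, so their supremum norms are $\cO(1)$. For any input $\bz$, let $\by[\bz]$ solve \eqref{eq:volt} with $\bK^{\dt}$ and $\lambda^{\dt}$, and put
\[
\Psi(\bz)=\varrho(\bz(0))\,\Phi(\by[\bz])\;.
\]
Then $\cC_{n,\dt}=\E\Psi(\bz^{\dt})$.

\begin{lemma}\label{lem:gauss}
We have $|\E\Psi(\bz^{\dt})-\E\Psi(\bz)|\le C\dt^2|\log\dt|$.
\end{lemma}

\begin{proof}
Use the real orthonormal basis of sines and cosines. Its elements $\be$ satisfy $\|\be\|_\infty\le\sqrt2$. In this basis, both fields have independent centered Gaussian coordinates. A coordinate of $\bz$ with $k\ne0$ is stationary, with covariance $\omega_k^{-2}\sfc_k(|t-t'|)$. For $k=0$ the covariance is
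\[
c_0^{-1}+\Gamma(t)+\Gamma(t')-\Gamma(|t-t'|)\;,\qquad\Gamma=\lim_{\omega\to0}\omega^{-2}(1-\sfc)\;.
\]
The same formulas hold for $\bz^{\dt}$ with $\sfc^{\dt}$. Let $D_{\be}(m,m')$ be the difference of the two covariances at times $m\dt$ and $m'\dt$. By \eqref{eq:dc} and \eqref{eq:log},
\begin{equation}\label{eq:trace}
\sum_{\be}\max_{m,m'}|D_{\be}(m,m')|\le C\dt^2|\log\dt|\;.
\end{equation}

Take the two fields independent and set $\bz^\xi=\sqrt\xi\,\bz^{\dt}+\sqrt{1-\xi}\,\bz$. Let $\partial_{\be,m}$ denote differentiation in the direction that adds $\be$ to the input at time $m\dt$. Gaussian integration by parts gives
\[
\E\Psi(\bz^{\dt})-\E\Psi(\bz)=\frac12\int_0^1\sum_{\be}\sum_{m,m'}D_{\be}(m,m')\,\E\,\partial_{\be,m}\partial_{\be,m'}\Psi(\bz^\xi)\,d\xi\;.
\]
Differentiate \eqref{eq:volt} once and twice, and sum over the time indices. Gronwall's lemma then gives the deterministic bounds
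\[
\sum_m\|\partial_{\be,m}\by(t)\|_\infty\le C\;,\qquad\sum_{m,m'}\|\partial_{\be,m}\partial_{\be,m'}\by(t)\|_\infty\le C\;.
\]
The first two derivatives of $\varrho$ in the direction $\be$ are at most $C(1+\|\bz^\xi(0)\|)^2$. By the chain rule and \eqref{eq:sup}, we conclude that $\sum_{m,m'}|\partial_{\be,m}\partial_{\be,m'}\Psi(\bz^\xi)|=\cO(1)$. The lemma now follows from \eqref{eq:trace}.
\end{proof}

\paragraph{Replacing the kicks}
The last comparison uses the same Gaussian field on both sides.

\begin{lemma}\label{lem:quad}
We have $|\E\Psi(\bz)-\cC_n(\bR)|\le C\dt^2|\log\dt|$.
\end{lemma}

\begin{proof}
Reweight the probability measure by $\varrho(\bz(0))$. The solution $\bv$ of \eqref{eq:mod} with linear part $\bz$ is then stationary, and we extend it to all $t\in\R$. With $\by=\by[\bz]$, we must bound $\E(\Phi(\by)-\Phi(\bv))$. Since $\varrho$ is bounded, \eqref{eq:sup} gives $\|\by(t)\|_\infty=\cO(1)$.

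Put $\bg(t)=\nabla V(\bv(t))$. This is a $C^1$ function of $t$, with derivative $\bg'=\nabla^2V(\bv)\bR\bp$. By Lemma~\ref{lem:brown},
\begin{equation}\label{eq:g}
\hat g_k(t)=\cO([k]^{-1})\;,\qquad\hat g_k'(t)=\cO(1)\;.
\end{equation}

\emph{Step 1: the defect.} At the multiples of $\dt$, equation \eqref{eq:defect} holds with $\bK^{\dt}$, $\lambda^{\dt}$ and
\[
\brh(t)=\int_0^t\bK(t-t')\bg(t')\,dt'-\int_{[0,t)}\bK^{\dt}(t-t')\bg(t')\,\lambda^{\dt}(dt')\;.
\]
Write $\brh=\brh^1+\brh^2$, where $\brh^1(t)$ is the first integral minus its trapezoidal approximation with step $\dt$. By \eqref{eq:Kder} and \eqref{eq:g}, the derivative of the integrand has coefficients $\cO(1/[k])$. Hence $\hat\rho_k^1=\cO(\dt/[k])$. For the rest we use \eqref{eq:dK}, \eqref{eq:g} and $\bK(0)=0$, together with $w_0=\frac12+O(\dt)$ and $w_m=1+O(\dt^2)$ for $m\ge1$. This gives
\begin{equation}\label{eq:rho2}
\hat\rho_k^2=\cO\big(\min(\dt^2,[k]^{-2})\big)\;.
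\end{equation}
In particular $\|\brh(t)\|=\cO(\dt)$.

Let $\bze$ and $\bet=\sum_m\bet_m\delta_{m\dt}$ solve \eqref{eq:adj} along $\bv$, with $\bK^{\dt}$ and $\lambda^{\dt}$. Put $\beta_m=\dt+\#\{i:t_i=m\dt\}$, so that $\sum_m\beta_m\le C$. Lemma~\ref{lem:adj} gives $\hat\eta_{m,k}=\cO(\beta_m/[k])$ and
\begin{equation}\label{eq:expand}
\E(\Phi(\by)-\Phi(\bv))=\sum_m\E\ip{\bet_m}{\brh^1(m\dt)+\brh^2(m\dt)}+O(\dt^2)\;.
\end{equation}
By \eqref{eq:rho2} and \eqref{eq:log}, the contribution of $\brh^2$ is $O(\dt^2|\log\dt|)$.

\emph{Step 2: shifting the adjoint field in time.} Let $\bze^\tau$, $\bet_m^\tau$ and $\bb_i^\tau$ be the same functionals evaluated on the path $\bv(\tau+\cdot)$. They are $C^1$ in $\tau$. We denote the derivative in $\tau$ by a dot and omit the superscript. We claim that
\begin{equation}\label{eq:etadot}
(\dot{\bet}_m)^\wedge_k=\cO(\beta_m)\;.
\end{equation}
By \eqref{eq:adj}, $\dot{\bet}_m=\bm h_m-\dt\,w_m\nabla^2V(\bv)\dot{\bze}$, where
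\[
\bm h_m=\sum_{i:\,t_i=m\dt}\dot{\bb}_i-\dt\,w_m\nabla^3V(\bv)[\bR\bp,\bze]\;.
\]
Here $\bv$ and $\bp$ are evaluated at time $\tau+m\dt$, and $\bze$ and $\dot{\bze}$ at $m\dt$. At each fixed time the state has law $\mu_n$, and $\|\bze\|_{H^1}=\cO(1)$. So Lemma~\ref{lem:brown}(ii) applies to the last term. It also applies to the factors $\nabla^2f_i(\bv)\bR\bp$ and $\ip{\nabla f_{i'}(\bv)}{\bR\bp}$ that appear in $\dot{\bb}_i$. Thus the coefficients of $\bm h_m$ are $\cO(\beta_m)$. Since $\sum_k[k]^{-2}<\infty$, it follows that $\|\bK^{\dt}\bm h_m\|=\cO(\beta_m)$. Gronwall's lemma, applied to
\[
\dot{\bze}(m'\dt)=\sum_{m>m'}\bK^{\dt}((m-m')\dt)\,\dot{\bet}_m\;,
\]
now gives $\|\dot{\bze}\|=\cO(1)$. This proves \eqref{eq:etadot}.

\emph{Step 3: the trapezoidal rule in expectation.} Fix $m$ and $k$, and set
\[
\chi(t)=\E\big[\,\overline{\hat\eta_{m,k}}\cdot\hat g_k(t)\big]\;.
\]
By stationarity,
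\[
\chi'(t)=\E\big[\,\overline{\hat\eta_{m,k}}\cdot\hat g'_k(t)\big]=\E\big[\,\overline{\hat\eta^{\,-t}_{m,k}}\cdot\hat g_k'(0)\big]\;.
\]
The last expression can be differentiated once more. For fixed $n$ all the variables have finite moments locally uniformly in time, so differentiation under the expectation is justified. From \eqref{eq:g} and \eqref{eq:etadot} we get
\[
|\chi|\le C\beta_m[k]^{-2}\;,\qquad|\chi'|\le C\beta_m[k]^{-1}\;,\qquad|\chi''|\le C\beta_m\;.
\]
By \eqref{eq:Kder}, the function $t\mapsto K_k(m\dt-t)\chi(t)$ is bounded by $C\beta_m[k]^{-3}$, and its second derivative is bounded by $C\beta_m[k]^{-1}$. The error of the trapezoidal rule for this function on $[0,m\dt]$ is exactly the contribution of mode $k$ to $\E\ip{\bet_m}{\brh^1(m\dt)}$. Therefore
\[
\sum_m|\E\ip{\bet_m}{\brh^1(m\dt)}|\le C\sum_k\min\big(\dt^2[k]^{-1},[k]^{-3}\big)\le C\dt^2|\log\dt|\;.
\]
Together with \eqref{eq:expand}, this proves the lemma.
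\end{proof}

The bound \eqref{eq:time} follows from \eqref{eq:time1} and Lemmas~\ref{lem:gauss} and~\ref{lem:quad}.

\begin{remark}
When $\gamma=0$, the bound \eqref{eq:time} also holds for the splitting that uses $\exp(\dt\bm A)$ in place of $\mathrm C$. In that case take $\bR=\bI$. Then $\bK^{\dt}=\bK$ and $\bz^{\dt}=\bz$, and only Lemma~\ref{lem:quad} is needed. So the resonances described in \cite{BR} do not lower the order of \eqref{eq:corr} on a fixed time interval.
\end{remark}

\subsection{Space Discretization Error}

We compare the grid with $n$ points to a fine grid with $Nn$ points. Primes mark operators and inner products on the fine grid. For $\sigma\in\{0,\dots,N-1\}$, let $(\bP_\sigma\bX)_j=X_{Nj+\sigma}$ be the restriction to a shifted coarse grid. On the fine grid, take
\[
r_k=\frac{|\sin(\pi k/n)|}{N|\sin(\pi k/(Nn))|}\;,\qquad r_0=1\;.
\]
Then $|\sinc(\pi k/n)|\le r_k\le1$, so that $1-r_k\le1-r_k^2\le C\min(1,\ds^2k^2)$. Proposition~\ref{prop:disp} gives
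\begin{equation}\label{eq:space1}
|\cC_{Nn}(\bR)-\cC_{Nn}|\le C\ds^2|\log\ds|\;.
\end{equation}

This multiplier has three further properties.
\begin{enumerate}
\item[(R1)] The frequency $\nu_k=2n|\sin(\pi k/n)|$ is the coarse frequency of $k$ modulo $n$. Hence
\[
\bP_\sigma\bR^2\bL'=\bL\bP_\sigma\qquad\text{and}\qquad\bP_\sigma\bK'(t)=\bK(t)\bP_\sigma\bR^2\;.
\]
Here $\bK'$ is the kernel of the fine modified dynamics, and $\bK$ is the kernel of the coarse equation \eqref{eq:semi}.
\item[(R2)] The number $r_k$ is the modulus of the symbol of the average over $N$ consecutive points. Averages of white noise over disjoint blocks are independent. So $\bP_\sigma\bR$ maps $\mathcal N(0,Nn\bI)$ to $\mathcal N(0,n\bI)$.
\item[(R3)] If $\bX$ is of Brownian type on the fine grid, then the coarse Fourier coefficients of $\bP_\sigma(\bI-\bR^2)\bX$ are $\cO(\ds)$. In particular, $\ip{\bP_\sigma\bX}{1}-\ip{\bX}{1}'=\cO(\ds)$.
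\end{enumerate}
To see (R3), note that $(\bR^2\bX)_j=\sum_{|l|<N}(N-|l|)N^{-2}X_{j+l}$. So $X_j-(\bR^2\bX)_j$ is a combination of the increments of $\bX$ within distance $N$ of $j$, with coefficients of modulus at most one. Each increment occurs for a bounded number of coarse points. A coarse Fourier coefficient therefore has the form $\sum_ja_j(X_{j+1}-X_j)$ with $|a_j|\le C\ds$. The last claim is the case $k=0$, because $\ip{\bP_\sigma\bR^2\bX}{1}=\ip{\bX}{1}'$.

\begin{lemma}\label{lem:space}
Uniformly in $N$, we have $|\cC_n-\cC_{Nn}(\bR)|\le C\ds^2|\log\ds|$.
\end{lemma}

\begin{proof}
Let $(\bv,\bp)$ be the stationary solution of \eqref{eq:mod} on the fine grid, and put $\bg=\nabla V(\bv)$. We write $\mathrm{av}$ for the average over $\sigma$. Note that $\mathrm{av}\ip{\bP_\sigma\bX}{\bP_\sigma\bY}=\ip{\bX}{\bY}'$.

\emph{Step 1: coupling.} By (R1) and (R2), the pair $(\bP_\sigma\bv,\bP_\sigma\bR\bp)$ solves the coarse equation \eqref{eq:semi}, except that $\nabla V(\bP_\sigma\bv)$ is replaced by $\bP_\sigma\bR^2\bg$. Let $\by_\sigma$ be the position of the true solution of \eqref{eq:semi} with the same initial state and the same noise. Then \eqref{eq:defect} holds for $\by_\sigma$ and $\bP_\sigma\bv$, with
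\[
\brh(t)=-\int_0^t\bK(t-t')\bm d_\sigma(t')\,dt'\;,\qquad\bm d_\sigma=\bP_\sigma(\bI-\bR^2)\bg\;.
\]
By (R3), the coefficients of $\bm d_\sigma$ are $\cO(\ds)$. So $\|\brh(t)\|=\cO(\ds)$. Since $\|\bm d_\sigma\|\le2\|\bg\|_\infty$, Gronwall's lemma also gives $\|\by_\sigma(t)\|_\infty=\cO(1)$. Let $\bze_\sigma$ be the coarse adjoint field along $\bP_\sigma\bv$. Lemma~\ref{lem:adj}(ii) yields $\Phi(\by_\sigma)-\Phi(\bP_\sigma\bv)=\cO(\ds)$ and
\begin{equation}\label{eq:s1}
\Phi(\by_\sigma)-\Phi(\bP_\sigma\bv)=-\int_0^T\ip{\bze_\sigma}{\bm d_\sigma}\,dt+\cO(\ds^2)\;.
\end{equation}
By (R3), each factor of $\Phi(\bP_\sigma\bv)$ differs from the corresponding factor of $\Phi(\bv)$ by $\cO(\ds)$. This difference averages to zero over $\sigma$. Expanding the product, we get
\begin{equation}\label{eq:s2}
\Phi(\bP_\sigma\bv)-\Phi(\bv)=\cO(\ds)\;,\qquad\mathrm{av}\,\Phi(\bP_\sigma\bv)-\Phi(\bv)=\cO(\ds^2)\;.
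\end{equation}

\emph{Step 2: the linear term.} Let $\bze$, $\bet$ and $\bb_i$ be the fine adjoint quantities along $\bv$, defined with the kernel $\bK'$. Let $\bb_{i,\sigma}$ be the coarse counterparts of the $\bb_i$, and put $\be=\bze_\sigma-\bP_\sigma\bze$. By (R1) and \eqref{eq:adj},
\[
\be(t)=\int_{(t,T]}\bK(t'-t)\Big[\bP_\sigma(\bI-\bR^2)\bet(dt')+\sum_i(\bb_{i,\sigma}-\bP_\sigma\bb_i)\,\delta_{t_i}(dt')-\nabla^2V(\bP_\sigma\bv)\be\,dt'\Big]\;.
\]
The atoms and the density of $\bet$ are of Brownian type, by Lemma~\ref{lem:adj}(i). So the first term in brackets has coefficients $\cO(\ds)$, by (R3). The second term has norm $\cO(\ds)$, again by (R3). Gronwall's lemma gives $\|\be(t)\|=\cO(\ds)$. Inserting this bound on the right side gives $\hat e_k(t)=\cO(\ds/[k])$. Hence
\[
\ip{\be}{\bm d_\sigma}=\cO\Big(\ds^2\sum_{|k|\le n/2}[k]^{-1}\Big)=\cO(\ds^2|\log\ds|)\;.
\]
On the other hand, Lemma~\ref{lem:adj}(i) gives
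\[
\mathrm{av}\ip{\bP_\sigma\bze}{\bm d_\sigma}=\ip{\bze}{(\bI-\bR^2)\bg}'=\cO\Big(\sum_k\frac{1-r_k^2}{[k]^3}\Big)=\cO(\ds^2|\log\ds|)\;.
\]
With \eqref{eq:s1} and \eqref{eq:s2}, this shows that
\begin{equation}\label{eq:s3}
\mathrm{av}\,\E\Phi(\by_\sigma)=\cC_{Nn}(\bR)+O(\ds^2|\log\ds|)\;.
\end{equation}

\emph{Step 3: the initial law.} Put
\[
D_\sigma=\ip{V(\bP_\sigma\bv(0))}{1}-\ip{V(\bv(0))}{1}'\;,\qquad\text{so that}\quad\mathrm{av}\,D_\sigma=0\;.
\]
The map $\bP_\sigma$ sends $\Lambda_{Nn}$ to $\Lambda_n$. So after reweighting by $e^{-D_\sigma}$ and normalizing, the initial state of $\by_\sigma$ has law $\mu_n$. That is, for every $\sigma$,
\begin{equation}\label{eq:s4}
\E e^{-D_\sigma}=Z_n/Z_{Nn}\;,\qquad\E\big[e^{-D_\sigma}\Phi(\by_\sigma)\big]=(Z_n/Z_{Nn})\,\cC_n\;.
\end{equation}
Lemma~\ref{lem:brown} applies to $\bv(0)$ under both the original and the reweighted measure. Under both, therefore, $D_\sigma=\cO(\ds)$ by (R3). Under both we also have $\Phi(\by_\sigma)=\cO(1)$. Now use the inequality $|e^{-D}-1+D|\le D^2(1+e^{-D})$, and recall that $\Phi(\by_\sigma)-\Phi(\bv)=\cO(\ds)$. We obtain
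\begin{align*}
\E e^{-D_\sigma}&=1-\E D_\sigma+O(\ds^2)\;,\\
\E\big[e^{-D_\sigma}\Phi(\by_\sigma)\big]&=\E\Phi(\by_\sigma)-\E[D_\sigma\Phi(\bv)]+O(\ds^2)\;.
\end{align*}
The terms that are linear in $D_\sigma$ vanish on averaging over $\sigma$. The lemma follows from \eqref{eq:s3} and \eqref{eq:s4}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:space}]
By \eqref{eq:space1} and Lemma~\ref{lem:space}, $|\cC_n-\cC_{Nn}|\le C\ds^2|\log\ds|$ for every $N$. It remains to check that $\cC_n\to\cC$ as $n\to\infty$.

The mild formulation of \eqref{eq:spde} is \eqref{eq:volt} on $L^2(\T)$, with $\omega_k=2\pi|k|$ and $r_k=1$. Start the linear equations on $\T$ and on the grids from their reference laws. Couple them by using the same normal variables and Brownian motions for each real Fourier mode. Identify grid functions with step functions, and let the grid kernels act on $L^2(\T)$ after averaging over the cells.

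Each fixed mode of the linear solution converges, and the $k$th mode is $\cO(1/[k])$ uniformly in $n$. So the linear solutions converge in $L^2(\Omega\times\T)$ at each time. By \eqref{eq:Kbound}, the kernels converge in the Hilbert--Schmidt norm for the same reason. Gronwall's lemma then gives convergence of the nonlinear solutions in $L^2(\Omega\times\T)$. The densities $\varrho$ are bounded and converge in probability. By \eqref{eq:sup}, the supremum norms of the solutions have bounded moments. Hence $\cC_n\to\cC$.
\end{proof}

\subsection{Optimality of the Order}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The modes decouple, and dominated convergence lets us pass to $n=\infty$. Put $\Omega_k=(1+4\pi^2k^2)^{1/2}$. After $m$ steps the $k$th mode equals \cite[\S3.1]{BR}
\[
\cos(m\vartheta_k)\,\hat u_k(0)+\frac{2\sin(m\vartheta_k)}{\Omega_k\sqrt{4-\dt^2}}\,\hat p_k(0)\;,\qquad\vartheta_k=2\arctan\frac{\dt\,\Omega_k}{\sqrt{4-\dt^2}}\;.
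\]
Since $m\vartheta_0=1+\dt^2/24+O(\dt^4)$, the error in (a) is $|\cos(m\vartheta_0)-\cos1|\ge c\,\dt^2$.

Put $\delta_k=m\vartheta_k-\Omega_k$. Then
\[
|\delta_k|\le C\dt^2[k]^3\;,\qquad\delta_k=-\dt^2\Omega_k^3/12+O(\dt^2[k]+\dt^4[k]^5)\;.
\]
The errors in (b) and (c) are at least
\[
\sum_{k\in\Z}\Omega_k^{-2}\big(\psi(\Omega_k+\delta_k)-\psi(\Omega_k)\big)\;,
\]
with $\psi=1-\cos$ and $\psi=\sin^2$, respectively. Both functions are nonnegative and have a double zero at each point of $2\pi\Z$. Also $\Omega_k$ lies within $C/[k]$ of $2\pi\Z$. Hence
\[
\psi(\Omega_k+\delta_k)-\psi(\Omega_k)\ge-C\min\big([k]^{-2},|\delta_k|/[k]\big)\;,
\]
and the negative terms of the sum contribute $O(\dt^{3/2})$. On the other hand, there are at least $c\,\dt^{-2/3}$ indices with $1\le\dt^2\Omega_k^3/12\le2$. For small $\dt$, each of them contributes at least $c\,\dt^{4/3}$.
\end{proof}

\section{Application to Ring Polymers and Diffusion Bridges}\label{sec:appl}

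\subsection{Ring Polymers}

Consider a quantum system with mass $M$ and potential $V$, at inverse temperature $\beta$. Its ring polymer with $n$ beads evolves according to
\[
\ddot q_j=\Big(\frac{n}{\beta\hbar}\Big)^2(q_{j+1}-2q_j+q_{j-1})-\frac1M\nabla V(q_j)\;,
\]
started from the Boltzmann distribution at inverse temperature $\beta/n$ \cite{CrMa}. After a rescaling of $t$, $q$ and $V$ that does not depend on $n$, this is \eqref{eq:semi} with $\gamma=0$. The ring-polymer correlation function of two position observables $f_1$ and $f_2$ is $\cC_n$ with $\ell=2$.

Under Assumption~\ref{ass}, Theorem~\ref{thm:main} therefore has two consequences on bounded time intervals. The correlation function converges in the number of beads at the rate $n^{-2}\log n$. Its time step error is $O(\dt^2|\log\dt|)$, uniformly in $n$. Both statements hold for anharmonic potentials, and they persist under a Langevin thermostat with constant friction.

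\subsection{Diffusion Bridges}

Now consider \eqref{eq:spde} on $[0,1]$ with $u(t,0)=x^-$ and $u(t,1)=x^+$. In equilibrium, the position has density proportional to $\exp(-\int_0^1V(u)\,ds)$ with respect to the Brownian bridge from $x^-$ to $x^+$. When $V=\frac12|\nabla U|^2-\frac12\Delta U$, this is the law of the corresponding bridge of the diffusion $dX=-\nabla U(X)\,ds+dB$ \cite{ReVa}.

As in \cite[\S4]{BR}, subtract the linear function that joins $x^-$ to $x^+$, and let $\bL$ be the Dirichlet Laplacian on the $n-1$ interior grid points. The force and the observables are evaluated after adding the linear function back. Define $\cC_n$ and $\cC_{n,\dt}$ as before, with sums over the interior points and the semidiscrete Gibbs measure as initial law.

\begin{prop}
Let $V$ be smooth and bounded below, with bounded derivatives of every order at least two. Let the $f_i$ be as in Assumption~\ref{ass}. Then \eqref{eq:time} holds for the Dirichlet problem, with a constant that may also depend on $x^\pm$.
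\end{prop}

\begin{proof}
Replace the Fourier basis by $\sqrt2\sin(\pi kj/n)$ with $1\le k<n$. The frequencies are $\omega_k=2n\sin(\pi k/(2n))\in[2k,\pi k]$. There is no zero mode. So we may take the Brownian bridge as the reference law, and $\varrho$ is bounded because $V$ is bounded below.

Define Brownian type for sequences $X_0,\dots,X_n$ as before, with $X_0=\cO(1)$ in place of the condition on the mean. The partial sums of $\ds\sin(\pi kj/n)$ are $O(1/k)$. Summation by parts shows that the sine coefficients of such a sequence are $\cO(1/k)$. Lemma~\ref{lem:brown} holds with the same proof when $\bY$ is a constant or a sine series, and these are the only cases used. The proofs of Lemma~\ref{lem:adj}, Proposition~\ref{prop:disp} and the results of \S\ref{sec:time} use no other property of the basis, apart from its uniform boundedness.
\end{proof}

\section{Conclusion}

The Cayley splitting misrepresents the phases of most modes of a Langevin SPDE. Nevertheless, it computes equilibrium correlation functions of spatial averages to order two, up to a logarithm. The Gibbs measure turns a change of frequencies into a Poisson bracket, and the two adjoint fields in this bracket are regular enough to absorb the phase error. For these quantities, the time step can be chosen from the desired accuracy alone, independently of the mesh.

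Several questions are not settled here. We do not know whether the logarithms can be removed. The constants grow with $T$, so the theorem does not control invariant distributions or transport coefficients. The bounded Hessian in Assumption~\ref{ass} excludes quartic potentials, and we have not treated friction that grows with the frequency. Finally, our proof of the spatial estimate uses shifts of the grid, and it does not cover Dirichlet conditions.

\end{document}
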